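\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\one}{\mathbf{1}}

\title{Recycled ADMM: A Short Convergence Proof\\ under a Weaker Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recycled ADMM (R-ADMM), due to Zhang, Khalili and Liu, solves decentralized convex problems by alternating an exact ADMM step with a gradient step that reuses stored results. Its convergence theorem assumes two matrix inequalities with two free constants. We prove this theorem from one difference-of-squares identity and the cocoercivity of convex gradients. The proof shows that the first inequality can be dropped. The second can be replaced by a weaker condition without free constants, which holds whenever the parameter $\gamma$ is at least half the largest Lipschitz constant of the local gradients. We also give a brief proof of the accompanying privacy bound.
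\end{abstract}

\section{Introduction}
In distributed learning, $N$ nodes minimize a sum of local objectives while exchanging messages only with their neighbors. The alternating direction method of multipliers (ADMM) is a standard tool for this task, in exact \cite{shi} or linearized \cite{dlm} form. Each of its iterations reads the local data, so the privacy loss of its differentially private versions \cite{zhu,icml} grows with every iteration.

Zhang, Khalili and Liu \cite{zkl} introduced R-ADMM, in which only the odd iterations read the data. Their main theorem \cite[Theorem III.1]{zkl} is a sufficient condition for convergence. The argument given for it expands a five-term inner product by three polarization identities. It then estimates the delayed gradient term with two auxiliary constants, and absorbs the remainders through two matrix inequalities. The journal version \cite{journal} states an extension to varying penalty parameters, not treated here, under two conditions of the same form. We know of no other convergence analysis of R-ADMM.

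In this note we give a Lyapunov function for which the delayed gradient term never appears. Its decrease in one round equals two squares plus one term, and that term is nonnegative by a three-line estimate. This proves the theorem of \cite{zkl} in full, under a weaker hypothesis. It also avoids two steps of the original argument that are not valid in general (Section \ref{sec:compare}).

The tools are known. Weighted sums of primal and dual errors are the usual way to analyze ADMM and primal-dual methods \cite{shi,dlm,condat,liyan}, and our condition has the form of the step-size rule in \cite{condat}. Working with a variable that includes a gradient step is familiar from three-operator splitting \cite{davisyin,yan}. Our weight matrix is a parallel sum \cite{anderson}, and the passage to the limit is Opial's argument \cite{opial}. What we add is the Lyapunov function for R-ADMM and the reduction of the hypothesis of \cite{zkl} to ours. The privacy proof applies existing techniques \cite{cms,redberg,cho}. It is included so that both theorems of \cite{zkl} are covered.

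Section \ref{sec:pre} describes the setting and the main idea. Section \ref{sec:conv} treats convergence, Section \ref{sec:priv} treats privacy, and Section \ref{sec:end} concludes. The proofs are in the appendices and use no result of \cite{zkl}.

\section{Preliminaries}\label{sec:pre}
\subsection{Problem Formulation}
The network is a connected undirected graph on $N\ge2$ nodes. Node $i$ has neighbor set $\mathcal V_i$, degree $V_i$, and an objective $O_i:\mathbb R^d\to\mathbb R$ determined by its data. The problem is
\begin{equation}\label{eq:problem}
\min_{f\in\mathbb R^d}\ \sum_{i=1}^N O_i(f).
\end{equation}

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $J^+$ for the pseudoinverse of $J$, and $\|X\|_J^2=\langle X,JX\rangle$ for symmetric positive semidefinite $J$. Matrix inequalities compare quadratic forms: $J\succ J'$ means $v^T(J-J')v>0$ for all $v\neq0$. This is how they are used in \cite{zkl}, and it does not presuppose symmetry.

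\subsection{Differential Privacy \cite{dwork,icml}}
The \emph{transcript} of a distributed algorithm is the list of the primal iterates of all nodes. The algorithm is $\beta$-differentially private if replacing one data point at one node changes the probability of any measurable set of transcripts by a factor of at most $e^\beta$.

\subsection{Recycled ADMM \cite{zkl}}
Fix $\eta>0$ and $\gamma\ge0$. Node $i$ starts from $\lambda_i(0)=0$ and a point $f_i(0)$ chosen independently of the data. In an odd iteration $s$, it takes $f_i(s)$ to be the minimizer of
\begin{align}
\Phi_{i,s}(f)={}&O_i(f)+2\lambda_i(s-1)^Tf\nonumber\\
&+\eta\sum_{j\in\mathcal V_i}\Big\|f-\frac{f_i(s-1)+f_j(s-1)}{2}\Big\|^2.\label{eq:odd}
\end{align}
With $\delta_i(s)=\eta\sum_{j\in\mathcal V_i}(f_i(s)-f_j(s))$, it then sets $\lambda_i(s)=\lambda_i(s-1)+\delta_i(s)/2$. The following even iteration keeps $\lambda_i(s+1)=\lambda_i(s)$ and sets
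\begin{equation}\label{eq:even}
f_i(s+1)=f_i(s)-\frac{\nabla O_i(f_i(s))+2\lambda_i(s)+\delta_i(s)}{2\eta V_i+\gamma}.
\end{equation}

\subsection{Main idea}
The difference of two consecutive odd iterates involves gradients at two different points. We therefore follow another point: the result of \eqref{eq:even} with the dual term left out. Over one round this point moves by a fixed \emph{symmetric} matrix times a single residual. In the norm given by the inverse of that matrix, the change in the squared error can be read off exactly.

\section{Convergence of R-ADMM}\label{sec:conv}
\subsection{Convergence Analysis}
The assumptions are those of \cite{zkl}.

\textbf{\textit{Assumption 1:}} Each $O_i$ is convex and differentiable.

\textbf{\textit{Assumption 2:}} Problem \eqref{eq:problem} has a minimizer.

\textbf{\textit{Assumption 3:}} Each $\nabla O_i$ is $M_i$-Lipschitz, with $M_i>0$.

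Let $A$ and $D$ be the adjacency and degree matrices. Put $M=\operatorname{diag}(M_1,\dots,M_N)$ and
\[
P=\eta(D+A),\quad Q=\eta(D-A),\quad S=P+Q+\gamma I.
\]
Thus $S=2\eta D+\gamma I$ and $M^2$ are the matrices $\tilde D$ and $D_M$ of \cite{zkl}. Since $v^T(D\pm A)v$ is the sum of $(v_i\pm v_j)^2$ over the edges, $P$ and $Q$ are positive semidefinite and $\ker Q=\operatorname{span}\{\one\}$.

For $X\in\mathbb R^{N\times d}$ with rows $f_i^T$, let $G(X)$ have rows $\nabla O_i(f_i)^T$. For $t\ge0$, stack $f_i(2t+1)$, $2\lambda_i(2t+1)$ and $f_i(2t+2)$ as the rows of $X_t$, $Y_t$ and $Z_t$. The even step, the first-order condition for \eqref{eq:odd}, and the dual step read
\begin{align}
Z_t&=X_t-S^{-1}\big(G(X_t)+QX_t+Y_t\big),\label{eq:Z}\\
P(Z_t-X_{t+1})&=G(X_{t+1})+QX_{t+1}+Y_t,\label{eq:X}\\
Y_{t+1}&=Y_t+QX_{t+1}.\label{eq:Y}
\end{align}
Eliminating $Z_t$ gives the recursion in \cite[Theorem III.1]{zkl}, where $(X_t,Y_t)$ is written $(\hat f(t),2\Lambda(t))$. The initialization gives $Y_0=QX_0$, so $\one^TY_0=0$.

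Call $(X^*,Y^*)$ an \emph{optimal pair} if
\begin{equation}\label{eq:opt}
G(X^*)+Y^*=0,\qquad QX^*=0,\qquad \one^TY^*=0.
\end{equation}
These equations say that $Y^*=-G(X^*)$ and that all rows of $X^*$ equal one point $f^*$ with $\sum_i\nabla O_i(f^*)=0$. Optimal pairs therefore correspond exactly to minimizers of \eqref{eq:problem}.

Let $\sigma=\min_iS_{ii}$. The theorem of \cite{zkl} asserts convergence to an optimal pair if, for some $L>0$ and $\mu>1$,
\begin{gather}
I+PS^{-1}\succ\frac{L\mu}{2\sigma}M^2Q^+,\label{eq:old1}\\
P\succ PS^{-1}Q+\frac2LPS^{-1}P+\frac{L\mu}{2\sigma(\mu-1)}M^2.\label{eq:old2}
\end{gather}
We need only
\begin{equation}\label{eq:new}
P\succ0\qquad\text{and}\qquad P+\gamma I\succeq\tfrac12M.
\end{equation}

\begin{lemma}\label{lem:cond}
Condition \eqref{eq:old2} implies $P\succ0$ and $P+\gamma I\succ2M$, and hence \eqref{eq:new}.
\end{lemma}
\begin{proof}
Appendix \ref{app:cond}.
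\end{proof}

\begin{theorem}[Sufficient Condition]\label{thm:conv}
Let Assumptions 1--3 hold, and let $(X_t,Y_t,Z_t)$ satisfy \eqref{eq:Z}--\eqref{eq:Y} with $\one^TY_0=0$. Suppose that \eqref{eq:new} holds, as it does under \eqref{eq:old1}--\eqref{eq:old2}. Then there is an optimal pair $(X^*,Y^*)$ such that $X_t\to X^*$, $Z_t\to X^*$ and $Y_t\to Y^*$.
\end{theorem}
\begin{proof}
Appendix \ref{app:conv}.
\end{proof}

The requirement $P\succ0$, implicit in \eqref{eq:old2}, says that the graph is not bipartite. A remark after the proof removes it. Hence $\gamma\ge\frac12\max_iM_i$ suffices on every connected network and for every $\eta>0$.

\subsection{Comparison with the original argument}\label{sec:compare}
The proof in \cite{zkl} applies polarization identities to weights such as $PS^{-1}Q$, which need not be symmetric on an irregular graph. It also infers from convexity that
\[
\langle X-X^*,\,PS^{-1}(G(X)-G(X^*))\rangle\ge0.
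\]
This can fail even on a triangle. Take $d=1$, $O_i(f)=M_if^2/2$, $M=\operatorname{diag}(16,1,1)$ and $X=(1,-3,0)^T$. Then $X^*=0$ and the left side is $-\eta/(4\eta+\gamma)$, although \eqref{eq:old1}--\eqref{eq:old2} hold for large $\gamma$. In the proof below every weight is symmetric, and convexity is applied one node at a time. Theorem \ref{thm:conv} thus confirms that the statement in \cite{zkl} is correct.

\section{Private R-ADMM}\label{sec:priv}
Now let node $i$ hold $B_i$ samples $(a_i^n,b_i^n)\in\mathbb R^d\times\{\pm1\}$ with $\|a_i^n\|\le1$. For constants $C,\rho>0$, let
\[
O_i(f)=\frac{C}{B_i}\sum_{n=1}^{B_i}\ell(b_i^nf^Ta_i^n)+\frac\rho NR(f).
\]
In iteration $s=2k-1$, the private algorithm of \cite{zkl} draws an independent vector $\epsilon_i(s)$ with density proportional to $\exp(-\alpha_i(k)\|\epsilon\|)$ and minimizes $\Phi_{i,s}(f)+\epsilon_i(s)^Tf$. In \eqref{eq:even} it replaces $\nabla O_i(f_i(s))$ by $\nabla O_i(f_i(s))+\epsilon_i(s)$.

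\textbf{\textit{Assumption 4:}} $\ell$ is twice differentiable, $|\ell'|\le1$ and $0\le\ell''\le c_1$.

\textbf{\textit{Assumption 5:}} $R$ is of class $C^2$ and $\nabla^2R\succeq I$.

\begin{theorem}\label{thm:priv}
Let $m_i=\rho/N+2\eta V_i$. Under Assumptions 4 and 5, private R-ADMM run for $2K$ iterations is $\beta$-differentially private whenever
\[
\beta\ge\max_i\sum_{k=1}^K\frac{2C}{B_i}\Big(\frac{0.5\,c_1}{m_i}+\alpha_i(k)\Big).
\]
\end{theorem}
\begin{proof}
Appendix \ref{app:priv}.
\end{proof}

This implies \cite[Theorem IV.1]{zkl}, which has $1.4$ in place of $0.5$ and also requires $2c_1<\min_iB_im_i/C$.

\section{Conclusion}\label{sec:end}
The convergence of R-ADMM follows from one identity once the primal error is measured after a gradient step. This gives the theorem of Zhang, Khalili and Liu, with the single condition $\eta(D+A)+\gamma I\succeq M/2$ in place of their two matrix inequalities. We do not claim that this condition is necessary.

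\appendices
\section{Proof of Lemma \ref{lem:cond}}\label{app:cond}
We have $P-PS^{-1}Q=PS^{-1}(P+\gamma I)$, $S^{-1}\preceq I/\sigma$ and $\mu/(\mu-1)>1$. So \eqref{eq:old2} gives, for every $v\ne0$,
\begin{align*}
(Pv)^TS^{-1}(P+\gamma I)v&>\tfrac2L\|Pv\|_{S^{-1}}^2+\tfrac L2\|Mv\|_{S^{-1}}^2\\
&\ge2\|Pv\|_{S^{-1}}\|Mv\|_{S^{-1}}.
\end{align*}
In particular $Pv\neq0$, so $P\succ0$. Let $\theta>0$ be the least eigenvalue of $M^{-1/2}(P+\gamma I)M^{-1/2}$, and choose $v\ne0$ with $(P+\gamma I)v=\theta Mv$. By Cauchy--Schwarz, the left side above is then at most $\theta\|Pv\|_{S^{-1}}\|Mv\|_{S^{-1}}$. Hence $\theta>2$, that is, $P+\gamma I\succ2M$. \qed

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
We use one textbook fact, cocoercivity \cite[Theorem 2.1.5]{nesterov}: if $O_i$ is convex on $\mathbb R^d$ with $M_i$-Lipschitz gradient, then $\Delta=\nabla O_i(f)-\nabla O_i(f')$ satisfies $\|\Delta\|^2\le M_i\,\Delta^T(f-f')$.

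Fix any optimal pair, and define
\begin{gather*}
x_t=X_t-X^*,\qquad y_t=Y_t-Y^*,\\
g_t=G(X_t)-G(X^*),\qquad h_t=g_t+Qx_t.
\end{gather*}
With $w_t=x_t-S^{-1}h_t$ and $H=(P^{-1}+S^{-1})^{-1}\succ0$, the Lyapunov function is
\[
E_t=\|w_t\|_H^2+\|y_t\|_{Q^+}^2 .
\]

\emph{Step 1: the identity.} Write $x,g,h$ for $x_{t+1},g_{t+1},h_{t+1}$, write $y$ for $y_t$, and let $r=h+y$. In view of \eqref{eq:opt}, the error $Z_t-X^*$ equals $w_t-S^{-1}y$ by \eqref{eq:Z}, and equals $x+P^{-1}r$ by \eqref{eq:X}. Therefore
\[
w_t=x+P^{-1}r+S^{-1}y,\qquad w_{t+1}=x-S^{-1}h.
\]
Subtracting gives $H(w_t-w_{t+1})=r$, so
\begin{align*}
&\|w_t\|_H^2-\|w_{t+1}\|_H^2=\langle r,w_t+w_{t+1}\rangle\\
&\quad=2\langle h+y,x\rangle+\|r\|_{P^{-1}}^2+\|y\|_{S^{-1}}^2-\|h\|_{S^{-1}}^2.
\end{align*}
By \eqref{eq:Y}, $y_{t+1}=y+Qx$ and $\one^Ty=\one^Ty_0=0$. Thus $QQ^+y=y$, and
\[
\|y_t\|_{Q^+}^2-\|y_{t+1}\|_{Q^+}^2=-2\langle y,x\rangle-\|x\|_Q^2.
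\]
Adding, and using $h=g+Qx$, we obtain
\begin{align}
E_t-E_{t+1}={}&\|r\|_{P^{-1}}^2+\|y\|_{S^{-1}}^2\nonumber\\
&+\big[\,2\langle g,x\rangle+\|x\|_Q^2-\|h\|_{S^{-1}}^2\big].\label{eq:identity}
\end{align}

\emph{Step 2: the bracket is nonnegative.} Summing cocoercivity over the nodes gives $\|g\|_{M^{-1}}^2\le\langle g,x\rangle$, and \eqref{eq:new} gives $\frac12M+Q\preceq S$. With $v=S^{-1}h$, Young's inequality yields
\begin{align*}
2\|h\|_{S^{-1}}^2&=2\langle g,v\rangle+2\langle Qx,v\rangle\\
&\le2\|g\|_{M^{-1}}^2+\tfrac12\|v\|_M^2+\|x\|_Q^2+\|v\|_Q^2\\
&\le2\langle g,x\rangle+\|x\|_Q^2+\|v\|_S^2.
\end{align*}
Since $\|v\|_S^2=\|h\|_{S^{-1}}^2$, the claim follows.

\emph{Step 3: the limit.} By Steps 1 and 2, $E_t\ge0$ is nonincreasing and the first two terms on the right of \eqref{eq:identity} tend to zero. Hence $y_t\to0$ and $h_t\to0$. It follows that $QX_t=y_t-y_{t-1}\to0$ and $g_t=h_t-QX_t\to0$. Also $x_t=w_t+S^{-1}h_t$ is bounded, because $\|w_t\|_H^2\le E_0$.

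Let $\bar X$ be a cluster point of $(X_t)$. Then $Q\bar X=0$ and $G(\bar X)=-Y^*$, so $(\bar X,Y^*)$ is an optimal pair. The pair fixed at the outset was arbitrary, so we may take $X^*=\bar X$. Then $E_t\to0$ along a subsequence, and by monotonicity along the whole sequence. Thus $w_t\to0$. Consequently $x_t=w_t+S^{-1}h_t\to0$ and $Z_t-X^*=w_t-S^{-1}y_t\to0$. \qed

\medskip
\emph{Remark (bipartite graphs).} The hypothesis $P\succ0$ can be dropped, although this is not needed for the theorem of \cite{zkl}. Use the symmetric matrix $H=P-P(P+S)^{-1}P=P(P+S)^{-1}S$. Every $w$ can be written as $u+S^{-1}Pu$, and then
\[
Hw=Pu,\qquad \langle w,Hw\rangle=\|u\|_P^2+\|Pu\|_{S^{-1}}^2.
\]
So $H\succeq0$ and $\ker H=\ker P$. As $P+Q=2\eta D\succ0$, we get $H+Q\succ0$. Step 1 holds with $u=Z_t-X_{t+1}$ in place of $P^{-1}r$ and $\|u\|_P^2$ in place of $\|r\|_{P^{-1}}^2$. Step 2 is unchanged, so again $r=Pu\to0$. In Step 3, $Qw_t=QX_t-QS^{-1}h_t\to0$. Hence $w_t$ is bounded when $\|w_t\|_H$ is, and tends to zero when $\|w_t\|_H$ does. The rest of Step 3 is unchanged.

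\section{Proof of Theorem \ref{thm:priv}}\label{app:priv}
We use the change of variables of \cite{cms}. The matrix determinant lemma is applied to objective perturbation in \cite{redberg}, and the one-sided comparison of Hessians appears in \cite{cho}.

For odd $s$, the first-order condition is $\epsilon_i(s)=-\nabla\Phi_{i,s}(f_i(s))$. As observed in \cite{zkl}, it expresses $\nabla O_i(f_i(s))+\epsilon_i(s)$ through the iterates alone. By induction, all dual variables and even iterates are data-independent functions of the initial point and the odd iterates so far. It therefore suffices to fix the initial point and compare the joint densities of the odd iterates.

That density is a product, over nodes and odd iterations, of conditional densities given the past. Replace one sample at node $i$, and let $a$ be its original feature vector. Only the $K$ factors of node $i$ change.

Fix $s=2k-1$ and the past. Let $\Phi$ and $\hat\Phi$ be the function \eqref{eq:odd} before and after the replacement. Both have Hessian at least $m_iI$, so their gradients are differentiable bijections of $\mathbb R^d$. The change-of-variables formula holds for every differentiable bijection \cite[Theorem 7.26]{rudin}. It shows that $f_i(s)$ has conditional density
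\[
p(f)=\kappa\,e^{-\alpha_i(k)\|\nabla\Phi(f)\|}\det\nabla^2\Phi(f),
\]
and likewise $\hat p(f)$ with $\hat\Phi$ and the same constant $\kappa$.

Put $\tau=Cc_1/B_i$. At every point, Assumption 4 gives
\[
\|\nabla\Phi-\nabla\hat\Phi\|\le\frac{2C}{B_i},\qquad
\nabla^2\Phi\preceq\nabla^2\hat\Phi+\tau aa^T.
\]
The determinant is monotone on symmetric positive definite matrices, so by the matrix determinant lemma
\[
\frac{\det\nabla^2\Phi}{\det\nabla^2\hat\Phi}\le1+\tau a^T(\nabla^2\hat\Phi)^{-1}a\le e^{\tau/m_i}.
\]
Thus $\log(p/\hat p)\le 2C\alpha_i(k)/B_i+\tau/m_i$ everywhere. Summing over $k$ bounds the ratio of the joint densities by $e^\beta$, and integrating gives the theorem. \qed

\end{document}
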